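\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Orc}{Orc}
\DeclareMathOperator{\Prim}{Prim}

\title{Beyond Quantization: A Half-Line of Inner Derivation Constants via Tight Runs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How far can an element be from the center of a $C^*$-algebra if it nearly commutes with every contraction? We study the best constant $K(A)$ in $\dist(a,Z(A))\le K(A)\|\ad a\|$ for unital $A$. On self-adjoint elements, the constant is half of a graph diameter, the connecting order. The known part of the range of $K$ is also discrete: only six positive values occur up to $1/2+1/\sqrt3$. We show that this quantization ends. Every real number $t\ge60$ equals $K(A)$ for a unital AF algebra whose irreducible representations have dimension at most two. For each $n\ge120$, the values at connecting order $n$ fill exactly the interval $[n/2,n/\sqrt3]$. We also give an exact formula for $K(A)$ in terms of the primitive ideal space. The main step is a planar inequality, proved by summing constraints along an infinite spiral of segments of integer length.
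\end{abstract}

\section{Introduction}
\label{sec:intro}

An element close to the center $Z(A)$ of a $C^*$-algebra $A$ induces a small inner derivation $\ad a:x\mapsto ax-xa$. The converse is measured by the \emph{derivation constant} $K(A)$, the least number in $[0,\infty]$ such that
\[
 \dist(a,Z(A))\le K(A)\,\|\ad a\|\qquad(a\in A).
\]
Restricting to self-adjoint $a$ defines $K_s(A)$~\citep{archbold1978}. The constant is finite exactly when the inner derivations form a norm-closed set~\citep{klr1967}. It equals $1/2$ for every noncommutative von Neumann algebra~\citep{stampfli1970,zsido1973}. Which other numbers occur?

For unital algebras, the known answers are discrete. \citet{somerset1993} proved that every finite value of $2K_s(A)$ is an integer. \citet{somerset1994} and \citet{as2004,as2007} showed that the only positive values of $K(A)$ up to $1/2+1/\sqrt3$ are
\begin{equation}\label{eq:six}
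 \frac12,\qquad \frac1{\sqrt3},\qquad 1,\qquad
 \frac{3+8\sqrt2}{14},\qquad \frac4{\sqrt{15}},\qquad
 \frac12+\frac1{\sqrt3};
\end{equation}
see the summary in \citet{aks2012}. The classification stops there. To our knowledge, it has remained open whether the range of $K$ is discrete, or even countable.

We show that it is neither. The problem has a parallel in the analysis of fairness repair by \citet{shah2026}, who compares the cost of meeting several graph standards at once with the cost of meeting each separately. The exact factor between these costs is found by summing deficits once per run along exactly shortest paths. The number $2K(A)$ is a factor of the same kind for complex scores. In the plane, runs in different directions can be combined with real weights, and this removes the integrality of the answer.

\paragraph{Range of the derivation constant.}
Every real $t\ge60$ is the derivation constant of a unital AF algebra. For connecting order $n\ge120$ we determine the range completely: it is $[n/2,n/\sqrt3]$ (Theorem~\ref{thm:range}). Since $K$ omits $(2\sqrt3,7/2)$, the largest half-line in its range begins between $7/2$ and $60$. We do not classify the values between the list~\eqref{eq:six} and $60$.

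\paragraph{Exact coefficient.}
For every noncommutative unital algebra, $K(A)$ is the value of a planar optimization problem over finite open covers of the primitive ideal space (Theorem~\ref{thm:exact}). It therefore depends only on the topology of that space. The formula supplies the upper endpoint $n/\sqrt3$.

\paragraph{Tight runs in the plane.}
Suppose a map on an equilateral triangle sends pairs at distance at most one to pairs at distance at most one. It can stretch a side to the next integer length. For large triangles, it nevertheless cannot increase the radius of the smallest disc containing the three vertices (Theorem~\ref{thm:triangle}). This geometric statement produces the half-line.

\section{Derivation constants as amplification factors}
\label{sec:setup}

Throughout, $A$ is a noncommutative unital $C^*$-algebra. Its primitive ideal space $X=\Prim A$ is compact in the hull-kernel topology, but need not be Hausdorff. Write $a_P$ for the image of $a$ in $A/P$. For a bounded set $S\subset\C$, let $\rad S$ be the radius of the smallest closed disc containing it. We give $\C$ its real inner product $\langle\cdot,\cdot\rangle$.

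\paragraph{Separate and common repair.}
Define
\[
 R(a)=\sup_{P\in X}\dist(a_P,\C1),\qquad Q(a)=\dist(a,Z(A)).
\]
The first cost permits a different scalar in each irreducible representation. The second requires one central element for all of them. \citet{stampfli1970} proved that $\|\ad b\|=2\dist(b,\C1)$ in an irreducible unital $C^*$-algebra of operators. Taking the supremum over $P$ gives
\begin{equation}\label{eq:stampfli}
 \|\ad a\|=2R(a).
\end{equation}
Thus $2K(A)$ is the best factor by which $R$ bounds $Q$.

\paragraph{Connecting order.}
Write $P\sim P'$ when every neighborhood of $P$ meets every neighborhood of $P'$. This makes $X$ a graph, and \emph{component} always refers to this graph. The \emph{connecting order} $\Orc(A)$ is the supremum of the diameters of the components, with a singleton assigned diameter one. A central element defines a continuous scalar function on $X$, which is constant on each component.

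We use two published results. The first is
\begin{equation}\label{eq:somerset}
 K_s(A)=\tfrac12\Orc(A)
\end{equation}
\citep{somerset1993}. The second states that, if $\Orc(A)<\infty$, then
\begin{equation}\label{eq:distance}
 Q(a)=\sup_G\ \min_{c\in\C}\ \sup_{P\in G}\|a_P-c\|,
\end{equation}
where $G$ ranges over the components. This is the distance formula over Glimm ideals of \citet{somerset1994}, combined with the fact that Glimm classes are components when the connecting order is finite~\citep{somerset1993}.

We also use three classical facts about the plane. A set of diameter $\delta$ has radius at most $\delta/\sqrt3$ (Jung). A family of compact convex sets has a common point if every three members do (Helly). A $1$-Lipschitz map from a subset of $\C$ to $\C$ has a $1$-Lipschitz extension to $\C$ (Kirszbraun).

\section{Exact coefficient from the primitive ideal space}
\label{sec:exact}

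A \emph{labeled cover} of $X$ is a finite family $(U_j,z_j)_{j=1}^N$, where the $U_j$ are open sets covering $X$, repetitions are allowed, and the labels $z_j\in\C$ satisfy
\begin{equation}\label{eq:cover}
 \rad\{z_j:P\in U_j\}\le\tfrac12\qquad(P\in X).
\end{equation}
Call it \emph{marked} if there are distinct points $P_1,P_2,P_3$ in one component with $P_j\in U_j$ for $j=1,2,3$. Define
\[
 \kappa(X)=\sup\rad\{z_1,z_2,z_3\},
\]
where the supremum runs over marked labeled covers and is zero if there are none.

\paragraph{Three-ideal example.}
Suppose three distinct points in one component have open neighborhoods with empty triple intersection. Label these neighborhoods by the vertices of an equilateral triangle of side one, and label $X$ itself by the centroid. Each disc having a side as diameter contains the centroid, so~\eqref{eq:cover} holds and $\kappa(X)\ge1/\sqrt3$. If no such points exist, then $\kappa(X)\le1/2$. At connecting order one, the results below therefore recover the first two values in~\eqref{eq:six}.

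\begin{theorem}[Exact derivation constant]\label{thm:exact}
For every noncommutative unital $C^*$-algebra,
\[
 K(A)=\max\bigl\{\tfrac12\Orc(A),\ \kappa(\Prim A)\bigr\}.
\]
In particular, two such algebras with homeomorphic primitive ideal spaces have the same derivation constant.
\end{theorem}

A partition of unity inside $A$ turns a labeled cover into an element, which proves the lower bound. For the upper bound, Helly's theorem reduces an arbitrary element to three vector states, and their variances are absorbed into the labels. Appendix~\ref{app:exact} gives the proof.

\begin{corollary}[Bounds at fixed connecting order]\label{cor:bounds}
If $\Orc(A)=n<\infty$, then $n/2\le K(A)\le n/\sqrt3$. No unital algebra has $2\sqrt3<K(A)<7/2$.
\end{corollary}
\begin{proof}
If $P\sim P'$, $P\in U_j$, and $P'\in U_k$, then $U_j$ meets $U_k$, so $|z_j-z_k|\le1$. Summing along paths shows that the three marked labels have diameter at most $n$. Jung's theorem gives $\kappa\le n/\sqrt3$. The omitted interval separates the cases $n\le6$ and $n\ge7$.
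\end{proof}

\section{Tight runs in a triangle}
\label{sec:runs}

Let $T\subset\C$ be a solid equilateral triangle with circumradius $t$ and side $s=\sqrt3\,t$. List its vertices $p_0,p_1,p_2$ counterclockwise, extend the indices with period three, and put $e_k=(p_k-p_{k-1})/s$. Call $g:T\to\C$ \emph{admissible} if
\[
 |x-y|\le1\quad\Longrightarrow\quad|g(x)-g(y)|\le1.
\]
No continuity is assumed. Subdividing a segment gives
\begin{equation}\label{eq:ceiling}
 |g(x)-g(y)|\le\lceil|x-y|\rceil,
\end{equation}
so $g$ is bounded. A \emph{run} is a segment in $T$ of positive integer length. It is a shortest path on which every unit constraint is tight, and an admissible map cannot increase the distance between its endpoints.

Other distances can increase. The distance profile $g(x)=\lceil|x-p_0|\rceil$ is admissible and maps the vertices to a set of radius $\lceil s\rceil/2$. For $2\sqrt3<t<7/2$ this exceeds $t$, so the following theorem needs a lower bound on $t$.

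\begin{theorem}[No gain from rounding]\label{thm:triangle}
If $t\ge60$, every admissible map satisfies
\[
 \rad\{g(p_0),g(p_1),g(p_2)\}\le t.
\]
\end{theorem}

\subsection{A balanced spiral}

A side of $T$ is usually not a run. We replace it by two runs that meet slightly inside $T$. The bend is balanced by a weaker run heading toward the next vertex. That run must also bend to reach its target at integer length, and the process continues around the triangle (Figure~\ref{fig:spiral}).

\begin{proposition}[Balanced spiral of runs]\label{prop:spiral}
Let $t\ge60$ and $q=1/1.06$. There are points $y_0=p_0,y_1,y_2,\ldots$ in $T$ and positive summable sequences $(\tau_k)_{k\ge1}$, $(\sigma_k)_{k\ge1}$ with the following properties for every $k\ge1$. The segments from $y_{k-1}$ to $y_k$ and from $y_k$ to $p_k$ are runs. Their respective unit directions $d_k$ and $\nu_k$ satisfy
\begin{align}
 \tau_kd_k&=\tau_{k+1}d_{k+1}+\sigma_k\nu_k,\label{eq:balance}\\
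 \nu_k&=\alpha_ke_k-\beta_ke_{k+1}
 \quad\text{with }0<\beta_k\le q\alpha_k.\label{eq:lean}
\end{align}
\end{proposition}

Appendix~\ref{app:spiral} gives the construction. Each bend lies at distance $16$ from its vertex.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=.85,every node/.style={font=\small}]
\coordinate (p0) at (0,0); \coordinate (p1) at (6,0);
\coordinate (p2) at (3,5.196);
\coordinate (y1) at (4.551,.388); \coordinate (y2) at (3.157,3.704);
\coordinate (y3) at (1.214,.882); \coordinate (y4) at (4.630,.610);
\draw[gray,dashed] (p0)--(p1)--(p2)--cycle;
\draw[line width=1.7pt] (p0)--(y1)--(p1);
\draw[line width=1.1pt] (y1)--(y2)--(p2);
\draw[line width=.7pt] (y2)--(y3)--(p0);
\draw[line width=.3pt] (y3)--(y4)--(p1);
\draw[dotted] (y4)--(4.13,1.75);
\foreach \v in {y1,y2,y3,y4} \fill (\v) circle (1.8pt);
\node[left] at (p0) {$y_0=p_0$}; \node[right] at (p1) {$p_1$};
\node[above] at (p2) {$p_2$};
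\node at (4.45,.15) {$y_1$}; \node[right] at (y2) {$y_2$};
\node[above left] at (y3) {$y_3$}; \node[above right] at (y4) {$y_4$};
\end{tikzpicture}
\caption{The first runs of the spiral, not to scale. Solid segments have integer length, and thickness indicates weight. The weighted directions balance at each bend.}
\label{fig:spiral}
\end{figure}

\subsection{Summation along the runs}

For an admissible map, define the relative stretch of side $k$ by
\[
 \delta_k=\frac{|g(p_k)-g(p_{k-1})|^2}{s^2}-1,\qquad k=1,2,3.
\]

\begin{proposition}[Weighted side inequality]\label{prop:sides}
If $t\ge60$, there are constants $c_1,c_2,c_3>0$, depending only on $t$, with $c_2\le qc_1$ and $c_3\le qc_2$, such that every admissible map satisfies
\[
 c_1\delta_1+c_2\delta_2+c_3\delta_3\le0.
\]
The same holds after any permutation of $\delta_1,\delta_2,\delta_3$.
\end{proposition}
\begin{proof}
Translate so that $p_0=0$ and $g(p_0)=0$. Let $\ell$ be the real-linear map agreeing with $g$ at $p_1,p_2$. Then $u=g-\ell$ is bounded on $T$ and vanishes at the vertices. Put
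\[
 B(v,w)=\langle\ell v,\ell w\rangle-\langle v,w\rangle,\qquad
 W(x,f)=B(f,x)+2\langle\ell f,u(x)\rangle.
\]
The function $W$ is linear in $f$, and $B(e_k,e_k)=\delta_k$. On a run from $x$ to $y$ with length $L$ and unit direction $d$, we have $g(y)-g(x)=L\,\ell d+u(y)-u(x)$. Expanding its squared norm and using~\eqref{eq:ceiling} gives
\[
 W(y,d)-W(x,d)=\frac{|g(y)-g(x)|^2-L^2-|u(y)-u(x)|^2}{L}\le0.
\]
Apply this to the two runs with index $k$. By~\eqref{eq:balance},
\[
 W(y_{k-1},\tau_kd_k)\ge W(y_k,\tau_{k+1}d_{k+1})+W(p_k,\sigma_k\nu_k).
\]
These inequalities telescope. The remainder tends to zero because $\tau_k\to0$ and $u$ is bounded. Put $f_j=\sum_{k\equiv j\ (\mathrm{mod}\ 3)}\sigma_k\nu_k$. Since $W(p_0,\cdot)=0$, we obtain
\begin{equation}\label{eq:loads}
 B(f_1,p_1)+B(f_2,p_2)\le0.
\end{equation}

By~\eqref{eq:lean}, $f_1=c_1e_1-c_2e_2$ and $f_2=c_2'e_2-c_3e_3$, where $0<c_2\le qc_1$ and $0<c_3\le qc_2'$. The determinant $\det(x,d)$ is constant along a run with direction $d$. The same telescoping, now with equalities, gives $\det(p_1,f_1)+\det(p_2,f_2)=0$. Here $p_1=se_1$, $p_2=-se_3$, and $\det(e_1,e_2)=\det(e_2,e_3)\ne0$, so $c_2=c_2'$. Since $e_1+e_3=-e_2$, the left side of~\eqref{eq:loads} equals $s(c_1\delta_1+c_2\delta_2+c_3\delta_3)$. Composing $g$ with the symmetries of $T$ gives all permutations.
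\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:triangle}]
We may assume that $\delta=\delta_1$ is the largest stretch. If $\delta\le0$, apply Jung's theorem. Otherwise~\eqref{eq:ceiling} and $s>103$ give
\[
 0<\delta\le2/s+1/s^2<0.02.
\]
Add the inequality of Proposition~\ref{prop:sides} to its version with $\delta_2,\delta_3$ exchanged. Since $0<c_2+c_3\le2qc_1$, this yields $\delta_2+\delta_3\le-1.06\,\delta$.

By the minimax theorem, the squared radius of a finite set is the largest variance of a probability distribution on it. The squared radius in question is therefore $s^2\Phi(\delta_1,\delta_2,\delta_3)$, where
\[
 \Phi(\delta_1,\delta_2,\delta_3)=
 \max_{\substack{\mu_0,\mu_1,\mu_2\ge0\\ \mu_0+\mu_1+\mu_2=1}}
 \bigl\{\mu_0\mu_1(1+\delta_1)+\mu_1\mu_2(1+\delta_2)+\mu_2\mu_0(1+\delta_3)\bigr\}.
\]
This function is convex, symmetric, and nondecreasing in each variable. Increase $\delta_2$ and $\delta_3$, keeping both at most $\delta$, until their sum is $-1.06\,\delta$. The resulting pair lies on the segment between $(\delta,-2.06\,\delta)$ and $(-2.06\,\delta,\delta)$. Hence $\Phi(\delta_1,\delta_2,\delta_3)\le\Phi(\delta,\delta,-2.06\,\delta)$. Writing $m=\mu_0+\mu_2$ and using $\mu_0\mu_2\le m^2/4$, we find
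\[
 \Phi(\delta,\delta,-2.06\,\delta)
 \le\max_m\Bigl\{m(1-m)(1+\delta)+\frac{m^2}4(1-2.06\,\delta)\Bigr\}
 =\frac{(1+\delta)^2}{3+6.06\,\delta}\le\frac13.
\]
The last inequality is equivalent to $\delta\le0.02$. Finally, $s^2/3=t^2$.
\end{proof}

\section{Range of the derivation constant}
\label{sec:range}

Let $Y$ be a nonempty, compact, metrizable, totally disconnected space. Let $E\subseteq Y\times Y$ be closed, symmetric, and reflexive, and suppose any two points are joined by a finite $E$-path. Define
\[
 \Gamma(Y,E)=\sup\bigl\{\rad g(Y):g\in C(Y),\ |g(x)-g(y)|\le1\text{ for }(x,y)\in E\bigr\}.
\]
Define $\Gamma_s(Y,E)$ in the same way using real-valued functions.

\begin{proposition}[Realization of a graph]\label{prop:realization}
There is a separable, noncommutative, unital AF algebra $A(Y,E)$, with irreducible representations of dimension at most two, such that
\[
 K(A(Y,E))=\max\{\tfrac12,\Gamma(Y,E)\},\qquad
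 K_s(A(Y,E))=\max\{\tfrac12,\Gamma_s(Y,E)\}.
\]
\end{proposition}

The algebra consists of sequences of $2\times2$ matrices that are asymptotically diagonal along the edges (Appendix~\ref{app:realization}).

\begin{theorem}[A half-line of derivation constants]\label{thm:range}
Every real $t\ge60$ equals $K(A)$ for some unital $C^*$-algebra. For every integer $n\ge120$,
\[
 \{K(A):A\text{ unital},\ \Orc(A)=n\}=\Bigl[\frac n2,\frac n{\sqrt3}\Bigr].
\]
In both statements, each value is attained by a separable AF algebra whose irreducible representations have dimension at most two.
\end{theorem}
\begin{proof}
Let $T$ have circumradius $t\ge60$. Choose a continuous surjection $\theta$ from the Cantor set $Y$ onto $T$, and put $E=\{(x,y):|\theta(x)-\theta(y)|\le1\}$. Any two points are joined by an $E$-path with at most $\lceil s\rceil$ edges, so $\Gamma_s\le\lceil s\rceil/2$. The function $g=\theta$ gives $\Gamma\ge t$.

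For the reverse inequality, take any $g$ in the definition of $\Gamma$ and any $x_0,x_1,x_2\in Y$. The assignment $p_j\mapsto\theta(x_j)$ is $1$-Lipschitz, since $T$ has diameter $s$. Kirszbraun's theorem, followed by the nearest-point projection onto $T$, extends it to a $1$-Lipschitz map $h:T\to T$. Choose any map $\tilde h:T\to Y$ with $\theta\circ\tilde h=h$ and $\tilde h(p_j)=x_j$. Then $g\circ\tilde h$ is admissible, and Theorem~\ref{thm:triangle} gives $\rad\{g(x_0),g(x_1),g(x_2)\}\le t$. By Helly's theorem, $\rad g(Y)\le t$. Thus $A_t=A(Y,E)$ satisfies
\[
 K(A_t)=t,\qquad K_s(A_t)\le\lceil\sqrt3\,t\rceil/2.
\]

Now let $n\ge120$. Corollary~\ref{cor:bounds} gives one inclusion. For the other, let $B_n$ be the algebra of the path $\{0,\ldots,n\}$ with relation $|j-k|\le1$. A polygonal path of length at most $n$ lies within $n/2$ of its midpoint, and $g(j)=j$ attains this radius. Hence $K(B_n)=K_s(B_n)=n/2$. On a direct sum, each derivation constant is the maximum of its values on the summands. For $n/2\le t\le n/\sqrt3$, it follows that $K(A_t\oplus B_n)=t$ and $K_s(A_t\oplus B_n)=n/2$. By~\eqref{eq:somerset}, this algebra has connecting order $n$.
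\end{proof}

\section{Related work}
\label{sec:related}

\paragraph{Values of derivation constants.}
The closest results are those of \citet{somerset1993,somerset1994} and \citet{as2004,as2007}. They connect $K$ and $K_s$ to primitive and primal ideals and obtain~\eqref{eq:six} and~\eqref{eq:somerset}. The use of Helly's theorem and of enclosing radii of constrained planar sets comes from these papers. Theorem~\ref{thm:exact} develops that approach into a formula for all connecting orders; we claim no priority for the comparison in Corollary~\ref{cor:bounds}. Algebras of asymptotically diagonal matrix sequences are a standard source of examples in this subject. \citet{aks2012} study multiplier algebras and obtain half-integer constants for the motion groups. Our main contribution is the continuum of values and the exact range at large connecting order.

\paragraph{Amplification along shortest paths.}
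\citet{shah2026} evaluates the factor between common and separate repair of real scores by counting target runs, and attains it with distance profiles. When the source is unconstrained and the targets are the edges of a connected graph, each with budget zero, that factor is the graph diameter. This is a finite counterpart of Somerset's earlier formula~\eqref{eq:somerset}. We take from Shah's analysis the repair viewpoint and the term ``run''; both arguments sum inequalities over exactly tight paths. Our certificate has infinitely many runs, and its weights vary with the geometry.

\paragraph{Stresses and unit distances.}
Summing squared lengths against positive weights in equilibrium is the energy method for cable frameworks and spider webs~\citep{connelly1982}. The three-cable case is the inequality behind the extension theorem of \citet{kirszbraun1934}. Proposition~\ref{prop:sides} applies this method to a web whose cables must all have integer length. Theorem~\ref{thm:triangle} is related in spirit to the theorem of \citet{bq1953} on maps preserving unit distance. Our hypothesis is one-sided and does allow individual distances to grow.

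\section{Discussion}
\label{sec:discussion}

For self-adjoint elements, the radius is determined by two endpoints, and a single path between them gives a half-integer constant. For general elements, three endpoints can constrain one another. In a large triangle, stretching one side forces enough contraction of the others to cancel the gain. Finite graphs supply only countably many constants, so an infinite construction is needed to obtain an interval.

The threshold $60$ has not been optimized. It lets the spiral absorb the worst rounding error at every bend while the weights decrease. We do not determine where in $[7/2,60]$ the half-line begins, or the least connecting order with infinitely many values. Theorem~\ref{thm:exact} reduces both questions to planar geometry on primitive ideal spaces. Nonunital algebras are not covered by our arguments.

\appendix

\section{Labeled covers and the exact coefficient}
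\label{app:exact}

This appendix proves Theorem~\ref{thm:exact}. By~\eqref{eq:somerset}, $K(A)\ge\Orc(A)/2$, so we may assume $n=\Orc(A)<\infty$.

\begin{proof}[Lower bound in Theorem~\ref{thm:exact}]
Take a marked labeled cover, and let $J_j=\bigcap_{P\notin U_j}P$ be the ideal corresponding to $U_j$. No primitive ideal contains all the $J_j$, so $1=\sum_jx_j$ with $x_j\in J_j$. The element $y=\sum_jx_j^*x_j\ge1/N$ is invertible. Hence the elements $a_j=y^{-1/2}x_j^*x_jy^{-1/2}\in J_j$ are positive and sum to one.

For $j=1,2,3$, choose an irreducible representation $\pi_j$ with kernel $P_j$ and a unit vector $\xi_j$. These representations are inequivalent, and $\pi_j|_{J_j}$ is irreducible. Kadison's transitivity theorem gives a self-adjoint $h\in A$ with $\pi_j(h)\xi_j=j\xi_j$, and positive contractions $v_j\in J_j$ with $\pi_j(v_j)\xi_j=\xi_j$. Choose continuous functions $f_j:\mathbb R\to[0,1]$ with disjoint supports and $f_j(j)=1$. The positive contractions $b_j=f_j(h)v_jf_j(h)\in J_j$ are mutually orthogonal and satisfy $\pi_j(b_j)\xi_j=\xi_j$. Put $b=b_1+b_2+b_3$ and $b_j=0$ for $j>3$, and define
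\[
 a_j'=b_j+(1-b)^{1/2}a_j(1-b)^{1/2}\in J_j,\qquad a=\sum_jz_ja_j'.
\]
The $a_j'$ are positive and sum to one. For $j\le3$, we have $\langle\pi_j(a_j')\xi_j,\xi_j\rangle=1$. Thus $\pi_j(a_k')\xi_j=0$ for $k\ne j$, and $\pi_j(a)\xi_j=z_j\xi_j$.

Fix $P\in X$. Only indices with $P\in U_j$ contribute to $a_P$. The column $V$ with entries $(a_j')_P^{1/2}$ over these indices is an isometry, and $a_P-c=V^*\diag(z_j-c)V$. By~\eqref{eq:cover}, $\dist(a_P,\C1)\le1/2$, so $\|\ad a\|\le1$ by~\eqref{eq:stampfli}. A central element takes one value $c$ at $P_1,P_2,P_3$. Its distance from $a$ is therefore at least $\max_{j\le3}|z_j-c|\ge\rad\{z_1,z_2,z_3\}$. This proves $K(A)\ge\kappa(X)$.
\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{thm:exact}]
Let $\|\ad a\|\le1$, let $G$ be a component, and suppose
\[
 \tfrac12<\rho<\min_c\sup_{P\in G}\|a_P-c\|.
\]
By~\eqref{eq:distance} and $n\ge1$, it suffices to prove $\rho\le\max\{n/2,\kappa(X)\}$. By~\eqref{eq:stampfli}, each compact set
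\[
 D(P)=\{c\in\C:\|a_P-c\|\le1/2\}
\]
is nonempty. Call $z\in\C$ a \emph{label for $P$} if $|z-c|\le1/2$ for all $c\in D(P)$. The value of any state of $A/P$ at $a_P$ is such a label.

\emph{Three labels of large radius.}
For an irreducible representation $\pi$ and a unit vector $\xi$,
\[
 \|(\pi(a)-c)\xi\|^2=|w-c|^2+v,
\]
where $w$ is the value of the vector state at $a$ and $v=\|\pi(a)\xi\|^2-|w|^2\in[0,1/4]$. As $\pi$ ranges over representations with kernel in $G$ and $\xi$ over unit vectors, the discs $\{c:|w-c|^2+v\le\rho^2\}$ have no common point. By Helly's theorem, three of them have no common point. Denote their data by $P_j,w_j,v_j$, and put
\[
 \rho_j=\sqrt{\rho^2-v_j},\qquad r_j=\sqrt{1/4-v_j}.
\]
The set $D(P_j)$ lies within $r_j$ of $w_j$, and
\[
 \rho_j-r_j=\frac{\rho^2-1/4}{\rho_j+r_j}\ge\rho-\frac12.
\]
Strictly separate the product of the three discs from the diagonal of $\C^3$. This gives unit vectors $u_j$ and weights $m_j\ge0$ with
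\[
 \sum_jm_ju_j=0,\qquad \sum_jm_j\langle u_j,w_j\rangle>\sum_jm_j\rho_j.
\]
The point $z_j=w_j+(1/2-r_j)u_j$ is a label for $P_j$. For every $c\in\C$,
\[
 \sum_jm_j\langle u_j,z_j-c\rangle>\sum_jm_j(\rho_j+1/2-r_j)\ge\rho\sum_jm_j.
\]
Hence $\rad\{z_1,z_2,z_3\}>\rho$.

\emph{Completion to a cover.}
Fix $\eps>0$ and put
\[
 V_P=\{P'\in X:\dist(c,D(P))<\eps\text{ for all }c\in D(P')\}.
\]
The function $(P',c)\mapsto\|a_{P'}-c\|$ is lower semicontinuous. The complement of $V_P$ is thus the projection of a closed subset of $X\times\{c:|c|\le\|a\|+1/2\}$. The second factor is compact, so $V_P$ is an open neighborhood of $P$.

Take $U_j=V_{P_j}$ with label $z_j$ for $j\le3$. Add finitely many sets $V_P$ covering $X$, each carrying a label for its $P$. For any $P'\in X$, a point of $D(P')$ is within $1/2+\eps$ of the labels of all sets containing $P'$. Dividing every label by $1+2\eps$ gives a labeled cover with labels $z_j'$.

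If $P_1,P_2,P_3$ are distinct, the cover is marked and $\rho\le(1+2\eps)\kappa(X)$. Otherwise we may assume $P_1=P_2$, so $U_1=U_2$. Join $P_1$ to $P_3$ by a path of exactly $n$ steps, allowing repetitions. Choose a member of the cover at each later vertex, ending with $U_3$. The first chosen member meets $U_1$, so its label lies with $z_1',z_2'$ in a disc of radius $1/2$, with center $c$ say. Summing over the remaining steps gives $|z_3'-c|\le n-1/2$. Moving $c$ toward $z_3'$ by $\min\{|z_3'-c|,(n-1)/2\}$ gives a point within $n/2$ of all three labels. In this case $\rho\le(1+2\eps)n/2$. Letting $\eps\to0$ completes the proof.
\end{proof}

\section{Construction of the spiral}
\label{app:spiral}

\begin{proof}[Proof of Proposition~\ref{prop:spiral}]
Put $r=16$ and note that $s\ge60\sqrt3>103.9$. \emph{Frame $k$} is the positively oriented Cartesian frame in which $p_{k-1}=(0,0)$ and $p_k=(s,0)$. In this frame, $T$ lies in the upper half-plane.

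\emph{The bends.}
Suppose $y_{k-1}\in T$ lies within $r$ of $p_{k-1}$, as holds for $y_0=p_0$. In frame $k$, write $y_{k-1}=\varrho(\cos\psi,\sin\psi)$ with $0\le\varrho\le r$ and $0\le\psi\le60^\circ$. The angle $\chi=\angle p_{k-1}p_ky_{k-1}$ satisfies
\[
 \tan\chi=\frac{\varrho\sin\psi}{s-\varrho\cos\psi}\le\frac{8\sqrt3}{s-8}<0.145<\tan8.3^\circ,
\]
because the fraction is nondecreasing in $\varrho$ and $\psi$ on this range. Put $D=|y_{k-1}-p_k|\ge s-r$ and $L=\lfloor D\rfloor+1-r$. Then $L$ is a positive integer, and
\[
 0<L^2-(D-r)^2\le2(D-r)+1<2D.
\]
There is therefore an acute angle $\gamma>0$ with
\[
 L^2=(D-r)^2+2Dr(1-\cos\gamma),\qquad \cos\gamma>\frac{15}{16}>\cos20.4^\circ.
\]
Set $\varphi_k=\chi+\gamma\in(0^\circ,29^\circ)$ and
\[
 y_k=(s-r\cos\varphi_k,\ r\sin\varphi_k)\in T.
\]
Then $|y_k-p_k|=r$, and the law of cosines gives $|y_k-y_{k-1}|=L$. Both segments are runs, and the induction continues.

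In frame $k$, the vectors $e_k$, $\nu_k$, and $-e_{k+1}$ have arguments $0$, $-\varphi_k$, and $-60^\circ$. Thus~\eqref{eq:lean} holds with
\[
 \alpha_k=\frac{\sin(60^\circ-\varphi_k)}{\sin60^\circ},\qquad
 \beta_k=\frac{\sin\varphi_k}{\sin60^\circ},\qquad
 \frac{\beta_k}{\alpha_k}<\frac{\sin29^\circ}{\sin31^\circ}<0.942<q.
\]

\emph{The directions.}
Let $-\eta_k$ be the argument of $d_k$ in frame $k$. The points $y_{k-1},y_k$ have heights in $[0,14]$, and the horizontal displacement from the first to the second is at least $s-2r>71$. Hence $|\eta_k|<12^\circ$. For $k\ge2$, their heights satisfy
\[
 r\sin(60^\circ-\varphi_{k-1})>r\sin31^\circ>r\sin\varphi_k,
\]
so $\eta_k>0$.

Put $a_k=\varphi_k-\eta_k$ and $b_k=60^\circ-\varphi_k+\eta_{k+1}$. Frame $k$ shows that $d_k=\exp(\mathrm ia_k)\nu_k$. In frame $k+1$, the vector $-\nu_k$ has argument $60^\circ-\varphi_k$, so $-d_{k+1}=\exp(-\mathrm ib_k)\nu_k$. With $D,L,\gamma$ from step $k$,
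\[
 Ld_k+r\nu_k=p_k-y_{k-1}=D\exp(\mathrm i\gamma)\nu_k,
\]
which gives $L\sin a_k=D\sin\gamma>0$. Consequently,
\[
 0<a_1<41^\circ,\qquad 0<a_k<29^\circ\quad(k\ge2),\qquad
 31^\circ<b_k<72^\circ\quad(k\ge1).
\]

\emph{The weights.}
Define
\[
 \tau_1=1,\qquad \tau_{k+1}=\tau_k\frac{\sin a_k}{\sin b_k},\qquad
 \sigma_k=\tau_k\cos a_k+\tau_{k+1}\cos b_k.
\]
All these numbers are positive, and
\[
 \tau_kd_k-\tau_{k+1}d_{k+1}
 =\bigl(\tau_k\exp(\mathrm ia_k)+\tau_{k+1}\exp(-\mathrm ib_k)\bigr)\nu_k
 =\sigma_k\nu_k.
\]
This is~\eqref{eq:balance}. Finally, $\tau_{k+1}\le q\tau_k$ for $k\ge2$ and $\sigma_k\le\tau_k+\tau_{k+1}$, so both sequences are summable.
\end{proof}

\section{Realization by matrix sequences}
\label{app:realization}

\begin{proof}[Proof of Proposition~\ref{prop:realization}]
Choose a sequence $(x_m,y_m)$ in $E$ all of whose tails are dense in $E$. For $g\in C(Y)$, let $\Delta(g)$ be the sequence of matrices $\diag(g(x_m),g(y_m))$. Define
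\[
 A=A(Y,E)=\Delta(C(Y))+c_0(M_2)\subseteq\ell_\infty(M_2).
\]
This is a separable unital $C^*$-algebra. Since $E$ contains the diagonal,
\begin{equation}\label{eq:tail}
 \limsup_m\|\Delta(g)_m\|=\|g\|_\infty,
\end{equation}
and $A/c_0(M_2)\cong C(Y)$. The ideal and quotient are AF, and an extension of AF algebras is AF~\citep{brown1982}. Up to equivalence, the irreducible representations are the coordinate evaluations and the characters of $C(Y)$.

Let $a\in A$ have image $g\in C(Y)$. If $a$ is central, every $a_m$ is scalar. Then $g(x)=g(y)$ on $E$ by density, so $g$ is constant. It follows that $Z(A)$ consists exactly of the convergent scalar sequences.

By~\eqref{eq:stampfli}, $\|\ad a\|=2R(a)$ with $R(a)=\sup_m\dist(a_m,\C1)$. A diagonal matrix $\diag(z,z')$ has distance $|z-z'|/2$ from the scalars. Density of the tails therefore gives
\begin{equation}\label{eq:edge}
 \sup_{(x,y)\in E}|g(x)-g(y)|\le\|\ad a\|,
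\end{equation}
with equality when $a=\Delta(g)$. We also have
\begin{equation}\label{eq:center}
 Q(a)=\max\{R(a),\rad g(Y)\}.
\end{equation}
For the lower bound, a scalar sequence converging to $c$ has distance at least $R(a)$ from $a$, and at least $\|g-c\|_\infty$ by~\eqref{eq:tail}. For the upper bound, use a best scalar approximation in each of the first $m_0$ coordinates and the center of the smallest disc containing $g(Y)$ afterward. Then let $m_0\to\infty$.

If $\|\ad a\|\le1$, equations~\eqref{eq:edge} and~\eqref{eq:center} give $Q(a)\le\max\{1/2,\Gamma(Y,E)\}$. The elements $\Delta(g)$ give $K(A)\ge\Gamma(Y,E)$, and any noncentral element gives $K(A)\ge1/2$. The same argument with self-adjoint $a$ and real-valued $g$ proves the formula for $K_s(A)$.
\end{proof}

\end{document}
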